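# Counting the Traps of the SAT Loss in Partial Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The SAT loss for partial label learning (PLL) treats a candidate set as a disjunction and rewards confident predictions. Its risk is minimized by the gold label at every ambiguity degree $\gamma<1$, but it is not convex. We ask how many spurious local minima, or *traps*, this risk can have at one input. There are none if $\gamma\le 1/2$. For $\gamma>1/2$ and $C$ classes, the largest number of strict traps is $\Theta_\gamma(C^{K(\gamma)})$, where
$$K(\gamma)\sim\frac{\log(1/(1-\gamma))}{\log(3+2\sqrt2)}\qquad(\gamma\to1).$$
If wrong labels are added independently, traps exist exactly when some flip rate exceeds $\sqrt3/2$. Restoring the mutual exclusiveness clauses that the loss omits lowers the worst-case threshold from $1/2$ to $1/3$. For $\gamma<1/2$, we also bound the error of every approximate stationary point of the empirical risk over a convex class.

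## 1 Introduction

In *partial label learning* (Cour et al., 2011), each input comes with a set of candidate labels, one of which is correct. The paper *Enhancing Deep Partial Label Learning via Casting it to a Satisfiability Problem* (henceforth SAT-PLL) encodes this set as a Boolean formula. It drops the clauses that make the candidates mutually exclusive and trains on the negative log-probability of the remaining disjunction. It attributes the resulting gains partly to a preference for low-entropy predictions.

This preference has a cost. A classifier that is confident in a frequent wrong candidate must become less confident before it can become correct. The usual likelihood loss is convex in the predicted probabilities and puts no barrier in the way. The SAT loss can.

*How much ambiguity does it take to create such a barrier, and how many wrong predictions can it protect?* Our **main contributions** answer both questions.

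**Thresholds.** We find the exact ambiguity at which traps appear: $1/2$ in general, $1/3$ with the exclusiveness clauses (Theorem 5.1), and $\sqrt3/2$ under independent flipping (Theorem 5.4).

**Counting.** A trap involving $k$ wrong labels requires $1-\gamma\lesssim(3+2\sqrt2)^{-k}$, and this is attained, both up to polynomial factors in $k$ (Theorem 5.2). This determines how the number of traps grows.

**Generalization.** For $\gamma<1/2$ we give an error bound that requires only approximate stationarity (Theorem 5.5).

The paper is theoretical. Full proofs are in the appendix.

## 2 Related Work

Under the small ambiguity degree condition, Liu & Dietterich (2014) proved learnability, and Lv et al. (2020) and Cabannes et al. (2020) proved consistency. These results concern global minimizers. The error bound of SAT-PLL likewise needs a small empirical risk. Zombori et al. (2023) showed that gradient descent on the likelihood loss has a winner-take-all bias. That bias comes from the softmax parameterization, while our traps are present in the probabilities themselves.

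The SAT loss is a semantic loss (Xu et al., 2018), and the closest work studies the landscapes of such losses. Van Krieken et al. (2024) characterize the global minima for a fixed formula and show that they can be disconnected. Gao & Jiang (2026) show that identifiable logical supervision can still have a wrong attractor. In their binary example, ambiguous queries reinforce an error that unambiguous queries fail to correct, which is also the mechanism behind our traps with one wrong label. Karalias et al. (2026) give sufficient conditions for gradient descent to solve a CNF formula on the cube, and show that equivalent encodings have different landscapes. For PLL we go beyond examples and sufficient conditions, obtaining exact thresholds and matching counting bounds. We know of no earlier results of either kind for this loss.

Our main lemma borrows two tools. One is a Jensen-type formula for a perturbation determinant (see Demuth et al., 2009). The other is nonnegativity of the traces of powers of a nonnegative matrix (see Loewy & London, 1978). The effect it measures is related to the ill-conditioning of single-input pole placement (Mehrmann & Xu, 1996). Error bounds for stationary points of other nonconvex risks appear in Mei et al. (2018).

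## 3 Preliminaries

**Partial labels.** Labels are deterministic. Until Section 5.4 we fix an input with gold label $y\in[C]$. Its candidate set $S\ni y$ has law $\mu$, and $S=[C]$ is allowed. We always assume that the *ambiguity degree* $\max_{j\ne y}\mu(j\in S)$ is at most some $\gamma<1$.

**Loss functions.** A prediction is a point $f$ of the simplex $\Delta_C$. We write $p=f_y$, and $v(A)=\sum_{i\in A}v_i$ for any vector $v$. The SAT risk is
$$R(f)=-\mathbb E_\mu\log g_S,\qquad g_s=1-\pi_s,\qquad \pi_s=\prod_{i\in s}(1-f_i).$$
Keeping the exclusiveness clauses replaces $g_s$ by
$$g^\varphi_s=\sum_{i\in s}f_i\prod_{l\in s\setminus i}(1-f_l),$$
and we call the resulting risk $R^\varphi$. Both risks vanish only at the vertex $e_y$.

**Traps.** A point $f$ of finite risk is *stationary* if, for some $\lambda$, we have $-\partial_iR(f)\le\lambda$ for all $i$, with equality when $f_i>0$. A *trap* is a local minimum $f\ne e_y$ of finite risk on $\Delta_C$. It is *strict* if the local minimum is strict. The *width* of $f$ is the size of $J=\{j\ne y:f_j>0\}$.

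## 4 Methodology

We begin with a small trap.

**Example 4.1.** Let $1/2<\gamma<4/5$. The sets $\{y,1\}$ and $\{y,2\}$ each have probability $1-\gamma$, and $\{y,1,2\}$ has probability $2\gamma-1$. On the edge $(f_y,f_1,f_2)=(0,\frac12+t,\frac12-t)$,
$$R=-(1-\gamma)\log(\tfrac14-t^2)-(2\gamma-1)\log(\tfrac34+t^2).$$
The coefficient of $t^2$ is $\frac43(4-5\gamma)>0$. At $t=0$, moving mass to $y$ increases $R$ at rate $(2\gamma-1)/3$. By Lemma 4.2(c) below, $(0,\frac12,\frac12)$ is a strict trap. It gives probability zero to the only label that is always a candidate.

To study general traps, we reweight the candidate sets. A point $f\ne e_y$ of finite risk has all $f_i<1$, so we may define
$$w_s=\frac{\pi_s}{g_s},\qquad W=\mathbb E_\mu w_S,\qquad Q(s)=\frac{\mu(s)w_s}{W},\qquad m_i=Q(i\notin S).$$

**Lemma 4.2** (Optimality conditions).

(a) *We have $-\partial_iR=W(1-m_i)/(1-f_i)$. The second derivative of $R$ in the direction $((1-f_i)v_i)_i$ is $W$ times*
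$$\mathbb E_Q\!\left[\frac{v(S)^2}{g_S}\right]-\sum_i(1-m_i)v_i^2.\tag{1}$$

(b) *If $f$ is stationary, then $0<m_j\le (f_j-p)/(1-p)\le f_j$ for $j\in J$. In particular, every trap misclassifies.*

(c) *A strict local minimum on a face is a strict local minimum on $\Delta_C$ if $-\partial_lR<\lambda$ for all labels $l$ outside the face. This condition is automatic if the face contains $e_y$.*

**Remark 4.3.** A continuous path along which $R$ never increases stays near a strict trap if it starts sufficiently close. A softmax layer therefore does not remove traps on the boundary.

## 5 Theoretical Analysis

### 5.1 The Threshold for Traps

**Theorem 5.1** (Sharp thresholds).

(a) *If $\gamma\le1/2$, then $R$ has no trap. For every $\gamma>1/2$, some law gives it a strict trap.*

(b) *The same holds for $R^\varphi$ with $1/3$ in place of $1/2$.*

SAT-PLL regards the omission of the exclusiveness clauses as harmless (its Remark 4.2). Theorem 5.1 shows that the omission strictly enlarges the trap-free range.

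### 5.2 The Number of Traps

Let $K(\gamma)$ be the largest width of a strict trap, over all $C$ and all laws of ambiguity degree at most $\gamma$. Let $T(C,\gamma)$ be the largest number of strict traps of such a law on $C$ classes. Put $\Lambda=3+2\sqrt2$.

**Theorem 5.2** (Counting law). *There is an absolute constant $\kappa$ such that the following hold.*

(a) *A trap of width $k\ge2$, strict or not, forces $1-\gamma\le k^{\kappa}\Lambda^{-k}$.*

(b) *For every $k\ge2$, some law with $1-\gamma\ge k^{-\kappa}\Lambda^{-k}$ has a strict trap of width $k$ with $f_y=0$.*

(c) *For fixed $\gamma\in(1/2,1)$ and $C\to\infty$, we have $T(C,\gamma)=\Theta_\gamma(C^{K(\gamma)})$. Here $K(\gamma)=2$ for $1/2<\gamma<2/3$, and as $\gamma\to1$,*
$$K(\gamma)=\log_\Lambda\frac1{1-\gamma}+O\!\left(\log\log\frac1{1-\gamma}\right).$$

*Proof Sketch.* The first-order conditions bound the spectral radius of a nonnegative matrix by one. The second-order conditions make that matrix a rank-one perturbation of a symmetric matrix whose spectrum lies essentially in $(-\infty,-1]$. Together they force some wrong label to have exponentially small mass. Such a label must almost always be a candidate. Nested candidate sets with geometric masses attain the bound, because $\Lambda+\Lambda^{-1}-2=4$ is the norm of the discrete Laplacian. See Appendices A.3–A.6.

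**Remark 5.3.** First-order conditions alone cannot give (a). Let $S$ omit one of $k$ wrong labels uniformly at random, so that $\gamma=1-1/k$. By Lemma 4.2(a), the uniform vector on those labels is stationary. Stationary points can thus be exponentially wider than traps.

### 5.3 Independent Label Flipping

**Theorem 5.4.** *Suppose each $j\ne y$ enters $S$ independently with probability $q_j<1$.*

(a) *A trap exists if and only if $\max_jq_j>\sqrt3/2$.*

(b) *If all $q_j$ equal $q>\sqrt3/2$, the traps are exactly the $C-1$ points*
$$p_qe_y+(1-p_q)e_j\quad(j\ne y),\qquad p_q=\frac{1-\sqrt{4q^2-3}}{2(1+q)}.$$

The uniform benchmarks of SAT-PLL use $q\le0.3$, well inside the trap-free range. For $1/2<\gamma\le\sqrt3/2$, traps require dependence between the wrong candidates.

### 5.4 Error Bound for Stationary Points

Now let the input vary. Let $\mathcal F$ be a convex class of maps $\mathcal X\to\Delta_C$, such as all mixtures of a family of networks. Let $\widehat R$ be the empirical SAT risk on $N$ i.i.d. samples. Call $\hat f\in\mathcal F$ *$\epsilon$-stationary* if $\widehat R(\hat f)<\infty$ and, for every $h\in\mathcal F$, the derivative of $\widehat R$ in the direction $h-\hat f$ is at least $-\epsilon$.

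Let $\mathfrak R_N$ be the sum of the expected Rademacher complexities of the two scalar classes
$$\{(x,y,s)\mapsto f_y(x)\}_{f\in\mathcal F},\qquad \Big\{(x,y,s)\mapsto \textstyle\sum_{j\in s\setminus y}f_j(x)\Big\}_{f\in\mathcal F}.$$

**Theorem 5.5.** *Suppose the ambiguity degree is at most $\gamma<1/2$ at every input. With probability at least $1-\delta$, every $\epsilon$-stationary $\hat f$ has classification error at most*
$$\frac{\kappa'}{1-2\gamma}\left(\epsilon+\inf_{h\in\mathcal F}\mathbb E[1-h_Y(X)]+\mathfrak R_N+\sqrt{\frac{\log(2/\delta)}N}\right),$$
*where $\kappa'$ is an absolute constant.*

**Remark 5.6.** For $\gamma>1/2$, no finite prefactor works. Take one input, $\mathcal F=\Delta_3$, and Example 4.1. Near the trap, $\widehat R\to R$ uniformly almost surely. Hence $\widehat R$ eventually has a local minimum with error one.

## 6 Conclusions

The low-entropy preference of the SAT loss creates no traps up to ambiguity $1/2$. Beyond that point their worst-case number jumps to order $C^2$, and the exponent then grows logarithmically in $1/(1-\gamma)$. These results describe the risk as a function of the predictions. A network with shared weights may have other local minima, and we do not determine which traps it reaches from a given initialization.

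## A Proofs

### A.1 Proof of Lemma 4.2

(a) In the stated direction, $\pi_s'=-\pi_sv(s)$ and $\pi_s''=\pi_s(v(s)^2-\sum_{i\in s}v_i^2)$. Differentiate $-\log(1-\pi_s)$ twice and use $1+w_s=1/g_s$.

(b) Since $Q$ and $\mu$ have the same support, $m_y=0$ and $m_j>0$ for $j\ne y$. Stationarity gives $(1-m_j)/(1-f_j)\ge1/(1-p)$ for $j\in J$. Rearrange.

(c) A nearby point is $(1-t)f'+tu$, where $t\ge0$ is small, $f'$ is near $f$ in the face, and $u\in\Delta_C$ is supported on the other labels. By continuity, $R$ is strictly increasing in $t$, which proves the first claim. If the face contains $e_y$, each outside label has $-\partial_lR=W(1-m_l)<W/(1-p)\le\lambda$. ∎

### A.2 Proof of Theorem 5.1

Put $t=1-p$ and $\sigma_s=f(s\setminus y)$, so that $\mathbb E\sigma_S\le\gamma t$. Assume $t>0$ and finite risk.

(a) Consider independent Bernoulli variables with means $f_j$, $j\in s\setminus y$. Let $u\le\sigma_s$ be the probability of at least one success, and $u_1\le u$ that of exactly one. Then $g_s=p+tu$. The derivative of $\log g_s$ in the direction $e_y-f$ is
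$$D_s=\frac{t(1-u-u_1)}{p+tu}\ \ge\ \frac{t(1-2u)}{p+tu}\ \ge\ \frac{t(1-2u)}{p+t/2}\ \ge\ L_s:=\frac{2t}{2-t}(1-2\sigma_s).\tag{2}$$
The middle inequality holds for either sign of $1-2u$, with equality only if $u=1/2$. Moreover,
$$\mathbb EL_S\ge\frac{2t}{2-t}(1-2\gamma t).\tag{3}$$

Let $\gamma\le1/2$. A trap has $\mathbb ED_S\le0$, which forces $t=1$ and $u=\sigma_S=1/2$ almost surely. Then $S$ contains exactly one label of positive mass, and that mass is $1/2$. At $f+\tau(e_y-f)$ we get $g_S=(1+\tau^2)/2$, so $f$ is not a local minimum. Example 4.1 gives the converse.

(b) Put $o_i=f_i/(1-f_i)$ and $O=\sum_{j\in s\setminus y}o_j\le\sigma_s/(1-\sigma_s)$. Then $g_s^\varphi=\pi_s(o_y+O)$. Its logarithmic derivative toward $e_y$ is
$$D_s^\varphi=O-1+\frac{1+o_y-O-\sum_{j\in s\setminus y}o_j^2}{o_y+O}\ \ge\ \frac{1-(2-o_y)O}{o_y+O},$$
where we used $\sum o_j^2\le O^2$. Let $\gamma\le1/3$.

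If $o_y\ge1$, then $\sigma_s\le1/2$ and the last numerator is at least $1-O\ge0$. It is positive when $\sigma_s<1/2$, so $\mathbb ED^\varphi_S>0$.

If $o_y<1$, the last fraction is strictly decreasing in $O$, so
$$D_s^\varphi\ge\frac{1-(3-o_y)\sigma_s}{o_y+(1-o_y)\sigma_s}.$$
This bound is decreasing and strictly convex in $\sigma_s$. Jensen's inequality gives $\mathbb ED_S^\varphi>0$ unless $p=0$ and, almost surely, $\sigma_S=1/3$ and $O=\sigma_S/(1-\sigma_S)$. In that case $S$ contains exactly one label of positive mass, and $g_S^\varphi=(1+2\tau^2)/3$ along the segment. So there is no trap.

Conversely, give $\{y,1,2,3\}$ probability $\delta$ and each $\{y,j\}$, $j=1,2,3$, probability $(1-\delta)/3$. The ambiguity degree is $(1+2\delta)/3$. The point $(0,\frac13,\frac13,\frac13)$ is stationary on the face $f_y=0$ by symmetry. At $\delta=0$ the risk on this face is $-\frac13\sum_j\log f_j$, so its Hessian is positive definite for small $\delta$. Finally,
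$$-\partial_yR^\varphi=1-4\delta/3<1-\delta=-\partial_jR^\varphi.$$
The argument of Lemma 4.2(c) shows that this is a strict trap. ∎

### A.3 A Matrix Inequality

Given weights $c_A\ge0$ on the nonempty proper subsets $A$ of an $n$-element set, define
$$H=\sum_Ac_A\mathbf 1_A\mathbf 1_A^\top,\qquad h=\sum_Ac_A\mathbf 1_A,\qquad B=\sum_Ac_A\mathbf 1_{A^c}\mathbf 1_A^\top=\mathbf 1h^\top-H.\tag{4}$$
The matrix $H$ is positive semidefinite and $B$ is entrywise nonnegative.

**Lemma A.1.** *Let $n\ge3$, and let $f$ be a positive probability vector with $Bf\le(1-n^{-2})f$ entrywise. If $H$ has at most two eigenvalues below $1-3n^{-2}$, then*
$$\min_if_i\le16e^2n^{9/2}\Lambda^{4-n}.$$

*Proof.* Let $f_j$ be the smallest entry. The spectral radius of $B$ is at most $1-n^{-2}$. Define
$$F(z)=\frac{\det(zI-B)}{\det(zI+H)}=1-h^\top(zI+H)^{-1}\mathbf 1,$$
and note that $F(1)>0$.

**Step 1: $F(1)$ controls $f_j$.** We have $f^\top Hf\le\sum_Ac_Af(A)\le\mathbf 1^\top Bf\le1$. Also $(I-B)(I+H)^{-1}\mathbf 1=F(1)\mathbf 1$. Cauchy–Schwarz, the Neumann series and $\mathbf 1\le f/f_j$ give
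$$\frac12\le\frac1{f^\top(I+H)f}\le\mathbf 1^\top(I+H)^{-1}\mathbf 1=F(1)\,\mathbf 1^\top(I-B)^{-1}\mathbf 1\le\frac{n^2F(1)}{f_j}.\tag{5}$$

**Step 2: an average of $\log|F|$ over $(-\infty,-1]$.** Let $r^\top=h^\top-e_j^\top H$ be row $j$ of $B$. Since $r\ge0$ and $r^\top f\le f_j$, we have $\|r\|_1\le1$. Substituting for $h$ gives
$$F(z)=(ze_j-r)^\top(zI+H)^{-1}\mathbf 1.$$
Let $\omega$ be a centered Cauchy variable of scale $\sqrt2$. Let $d$ be the distance from $|\omega|$ to the set $\{\sqrt{(\theta-1)_+}:\theta\in\operatorname{spec}H\}$. Every eigenvalue satisfies $|\theta-1-\omega^2|\ge d^2$, so
$$|F(-1-\omega^2)|\le(2+\omega^2)\sqrt n/d^2.$$
The density of $|\omega|$ is below $1/2$. Hence $\Pr(d<u)\le nu$, and $\mathbb E\log(1/d)\le1+\log n$.

Poisson's formula states that $\mathbb E\log|\omega-a|=\log|\mathrm i\sqrt2-a|$ for $\operatorname{Im}a\le0$. By factoring and the symmetry of $\omega$,
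$$\mathbb E\log|\omega^2+\zeta^2|=2\log|\sqrt2+\zeta|\qquad(\operatorname{Re}\zeta\ge0).\tag{6}$$
In particular $\mathbb E\log(2+\omega^2)=\log8$. Therefore
$$\mathbb E\log|F(-1-\omega^2)|\le\log(8e^2n^{5/2}).\tag{7}$$

**Step 3: the same average through the spectra.** With the principal square root, put
$$G(\nu)=\log\left|\frac{\sqrt2+\sqrt{1+\nu}}{\sqrt2-\sqrt{1+\nu}}\right|.$$
By (6), $\mathbb E\log|1+\omega^2+\nu|=\log|1-\nu|+G(\nu)$ for $\nu\ne1$. Summing over the zeros and poles of $F$, with multiplicities, gives
$$\mathbb E\log|F(-1-\omega^2)|=\log F(1)+\sum_{\nu\in\operatorname{spec}B}G(\nu)-\sum_{\theta\in\operatorname{spec}H}G(-\theta).\tag{8}$$

For $\theta\ge1$ we have $G(-\theta)=0$. For $0\le\theta\le1$, convexity in $\sqrt{1-\theta}$ gives $G(-\theta)\le\sqrt{1-\theta}\,\log\Lambda$. The last sum in (8) is thus at most $(2+\sqrt3)\log\Lambda\le4\log\Lambda$.

On the open unit disc, $G=\operatorname{Re}\psi$, where $\psi$ is analytic, $\psi(0)=\log\Lambda$, and
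$$\psi'(\nu)=\frac{\sqrt2}{(1-\nu)\sqrt{1+\nu}}=\sqrt2\,(1-\nu)^{-1/2}(1-\nu^2)^{-1/2}.$$
All Taylor coefficients $\psi_l$ of $\psi$ are therefore nonnegative. Since $\operatorname{tr}B^l\ge0$,
$$\sum_{\nu\in\operatorname{spec}B}G(\nu)=\sum_{l\ge0}\psi_l\operatorname{tr}B^l\ge n\log\Lambda.$$
Now (7) and (8) give $F(1)\le8e^2n^{5/2}\Lambda^{4-n}$, and (5) finishes the proof. ∎

### A.4 Proof of Theorem 5.2(a)

Let $f$ be a trap of width $k$. For $U\subseteq J$ with $|U|=n$, form the matrices (4) using
$$c_A=Q(S\cap U=A)/f(A).$$
By Lemma 4.2(b),
$$(Bf|_U)_j\le m_j\le f_j\qquad(j\in U).\tag{9}$$

Let $v$ be supported on $U$ with $\sum v_j=\sum f_jv_j=0$. Both signs of the direction $((1-f_j)v_j)_j$ are feasible, so (1) is nonnegative. For $A=S\cap U$, we have $g_S\ge1-e^{-f(A)}\ge(1-f(U)/2)f(A)$. Also $v(S)=0$ if $A$ is $\emptyset$ or $U$. Hence, on a subspace of $\mathbf 1^\perp$ of dimension at least $n-2$,
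$$v^\top Hv\ge\big(1-f(U)/2\big)\big(1-\max_{j\in U}f_j\big)\|v\|^2.\tag{10}$$

**Few labels are heavy.** Suppose the masses in $U$ lie in $(b,2b]$, where $2b\le1/2$. By (9), every row sum of $B$ is at most $2$. With $P$ the orthogonal projection onto $\mathbf 1^\perp$, (10) gives
$$\frac{n-2}4\le\operatorname{tr}(PHP)=\sum_Ac_A\frac{|A|(n-|A|)}n=\frac{\mathbf 1^\top B\mathbf 1}n\le2.$$
So each such interval holds at most ten labels of $J$. At most one label has mass above $1/2$.

**The light labels decay exponentially.** Now take $U=\{j\in J:f_j\le k^{-3}\}$. Then $n\ge k-1-10\lceil3\log_2k\rceil$ and $f(U)\le n^{-2}$. By enlarging $\kappa$, we may assume that $k$ is large enough for $n\ge3$.

Multiply all $c_A$ by $1-n^{-2}$. By (9) and (10), Lemma A.1 applies to $f|_U/f(U)$. The lightest $j\in U$ thus satisfies
$$f_j/f(U)\le k^{O(1)}\Lambda^{-k}.\tag{11}$$

**Returning to $\mu$.** Let $i$ be the heaviest wrong label and $a=f_i$. Lemma 4.2(b) gives $a>p$, so $a\ge1/(k+1)$. Hence $i\notin U$ and $f(U)\le1-a$.

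Every $s$ has $\pi_s\ge a(1-a)$, so $w_s^{-1}\le1/(a(1-a))$. If $i\in s$, then $w_s^{-1}\ge a/(1-a)$. Since $Q(i\in S)\ge1-a$, it follows that $\mathbb E_Qw_S^{-1}\ge a$. Therefore
$$1-\gamma\le\mu(j\notin S)=\frac{\mathbb E_Q[w_S^{-1}\mathbf 1_{j\notin S}]}{\mathbb E_Qw_S^{-1}}\le\frac{f_j}{a^2(1-a)}\le(k+1)^2\frac{f_j}{f(U)}.$$
Combine this with (11). ∎

### A.5 Proof of Theorem 5.2(b)

**Construction.** Let the wrong labels be $J=\{1,\dots,k\}$. Put $\eta=1/(50k)$ and $\rho=\Lambda+1/k$. Set $f_y=0$ and $f_1=1-\eta$. Let $f_2,\dots,f_k$ have sum $\eta$ and satisfy $f_{j+1}=f_j/\rho$.

Define $m_j=f_j-\tau(1-f_j)$, choosing $\tau>0$ so that $m_k=f_k/2$. Put $\zeta=1-m_1\in[\eta,1]$. Let $Q$ be the law under which $S\setminus y$ is the following mixture:

- $\{i,\dots,k\}$ with weight $m_{i-1}-m_i$, for $2\le i\le k$;
- $J\setminus j$ with weight $m_k$, for each $j\in J$;
- $J$ with the remaining weight $\zeta-(k-1)m_k\ge\zeta/2$.

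Then $Q(j\notin S)=m_j$. Define $\mu(s)\propto Q(s)/w_s$, so that $Q$ is the reweighted law of $\mu$ at $f$.

**Local minimality.** By Lemma 4.2(a), $-\partial_jR=W(1+\tau)>W=-\partial_yR$ for $j\in J$. By Lemma 4.2(c), it suffices to show that (1) is positive for nonzero $v\in\mathbb R^J$ with $\sum(1-f_j)v_j=0$. This constraint is equivalent to $\sum(1-m_j)v_j=0$.

Put $V_i=\sum_{l\ge i}v_l$ and $V=(V_2,\dots,V_k)$. Then $V\ne0$ and $\sum_{j\ge2}v_j^2\le4\|V\|^2$. The constraint reads $\zeta v_1=E-V_2$, where $E=\sum_{j\ge2}m_jv_j$ satisfies $|E|\le2\eta\|V\|$. Hence
$$\zeta v_1^2\le\frac{\frac76V_2^2+7E^2}{\eta}\le\frac7{6\eta}V_2^2+28\eta\|V\|^2.$$

In (1), the set $\{i,\dots,k\}$ contributes $V_i^2$ with coefficient at least $(f_{i-1}-f_i)/\sum_{l\ge i}f_l$. For $i=2$ this is at least $1/\eta-2$. For $i\ge3$ it is at least $\rho+\rho^{-1}-2\ge4+1/(2k)$. The full set contributes at least
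$$\tfrac\zeta2(v_1+V_2)^2\ge\tfrac\zeta4v_1^2-\tfrac12V_2^2.$$
The subtracted term in (1) is at most $\zeta v_1^2+4\|V\|^2$. So (1) is at least
$$-\frac34\zeta v_1^2+\Big(\frac1\eta-7\Big)V_2^2+\frac{\|V\|^2}{2k}\ \ge\ \Big(\frac1{8\eta}-7\Big)V_2^2+\Big(\frac1{2k}-21\eta\Big)\|V\|^2>0.$$

**Ambiguity.** Every $s$ has $w_s^{-1}\le1/(\eta(1-\eta))\le2/\eta$. Each set $s=\{y\}\cup(J\setminus j)$ has $w_s^{-1}\ge f(s)\ge\eta$. Thus $\mu(j\notin S)\ge f_k\eta^2/4$ for every $j\in J$. Since $f_k\ge\frac\eta2\rho^{-k}\ge\frac\eta{2e}\Lambda^{-k}$, the claim follows. ∎

### A.6 Proof of Theorem 5.2(c)

Parts (a) and (b) show that $K=K(\gamma)$ is finite and give its asymptotics.

**The first exponent.** At a trap, let $M=|J\setminus S|$, so that $\mathbb E_QM=\sum_{j\in J}m_j\le1$. Put $w_*=w_{J\cup\{y\}}$. Then $w_S\ge w_*$, with equality if $M=0$, so $(M-1)/w_S\le(M-1)/w_*$. Taking $Q$-expectations gives $\mathbb E_\mu M\le1$, and hence $|J|(1-\gamma)\le1$. With Example 4.1, this gives $K=2$ on $(1/2,2/3)$.

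**Lower bound.** Take a law with a strict trap of width $K$. Replace each $j\in J$ by $\lfloor(C-1)/K\rfloor$ copies, all of which are candidates exactly when $j$ was. Other wrong labels are never candidates. The ambiguity degree is still at most $\gamma$.

Choose one copy of each $j$. On the face spanned by these copies and $y$, the risk equals the original risk on the face of $J\cup\{y\}$. By Lemma 4.2(c), each choice gives a strict trap. There are $\lfloor(C-1)/K\rfloor^K$ choices.

**Upper bound.** There are $O_K(C^K)$ possible supports. Fix one on whose open face $R$ is finite. There $R$ is a combination of at most $2^{K+1}$ logarithms of positive polynomials of degree at most $K+1$. After clearing denominators, its critical set on this face is semialgebraic, with the number of variables, the number of polynomials and their degrees bounded in terms of $K$.

The number of connected components of such a set is bounded in terms of these parameters, and any two points of a component are joined by a continuous path that is $C^1$ off a finite set (Basu et al., 2006). So $R$ is constant on each component, and a component containing a strict local minimum is a single point. Each support thus carries $O_K(1)$ strict traps. ∎

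### A.7 Proof of Theorem 5.4

Since $\mu(S=\{y\})>0$, finite risk implies $p>0$.

**Width one.** On the edge from $e_j$ to $e_y$, with $q=q_j$,
$$R=-q\log(1-p+p^2)-(1-q)\log p,\qquad R'=\frac{-(1+q)p^2+p-(1-q)}{p(1-p+p^2)}.$$
The numerator has discriminant $4q^2-3$. If $q\le\sqrt3/2$, then $R$ is strictly decreasing. Otherwise its only interior local minimum is $p_q$, which is a strict trap by Lemma 4.2(c).

It remains to exclude wider traps when all rates are equal, or all are at most $\sqrt3/2$.

**First-order conditions.** Suppose a trap has two wrong labels with masses $a=f_i\ge b=f_j>0$. Their rates are positive, since $m_i,m_j<1$. Put
$$d=a-b,\quad c=a+b-ab,\quad \alpha=\frac{1-q_i}{q_i},\quad \beta=\frac{1-q_j}{q_j},\quad r=\frac1{\pi_{S\setminus\{i,j\}}}-1>0.$$
By independence, up to a term not involving $a$ or $b$,
$$-\frac R{q_iq_j}=\mathbb E\big[\log(r+c)+\beta\log(r+a)+\alpha\log(r+b)\big].$$
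Write $M_t=\mathbb E(r+t)^{-1}$, $x=\beta M_a/M_c\ge\beta$ and $z=\alpha\beta M_0/M_c$. The equations $-\partial_iR=-\partial_jR=\lambda$ give
$$\frac{\alpha M_b}{M_c}=x+d,\qquad\frac{\lambda}{q_iq_jM_c}=1-b+x.\tag{12}$$
Summing over the four membership patterns of $i,j$ and using (12),
$$\frac W{q_iq_jM_c}=(1-b)(1-b+x)+(1-a)x+z.$$
Since $W=(1-p)\lambda<\lambda$, we obtain
$$z<b(1-b)-(1-a-b)x.\tag{13}$$
The function $t\mapsto M_t$ is decreasing and log-convex, so $M_0M_c\ge M_0M_{a+b}\ge M_aM_b$. Thus $z\ge x(x+d)$. With (13) this gives $(x-b)(x+1-b)<0$, so
$$\beta\le x<b.\tag{14}$$

**Second-order condition.** Minimality along $e_i-e_j$ requires
$$2M_c\le\mathbb E\left[\frac{d^2}{(r+c)^2}+\frac\beta{(r+a)^2}+\frac\alpha{(r+b)^2}\right].\tag{15}$$

**Equal rates.** Suppose $\alpha=\beta$. If $d>0$, then (12) gives
$$dM_c=\beta(M_b-M_a)\le\beta dM_a/b=dM_c\,x/b,$$
contradicting (14). If $d=0$, then (15) gives $2\le2x/b$, again a contradiction. This proves (b).

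**Rates at most $\sqrt3/2$.** Now $b>\beta\ge2/\sqrt3-1>3/20$.

First suppose $a>3/4$. Then $d>1/2$ and $r\le(1-a-b)/(a+b)<1/9$. So $M_0\ge(1+9b)M_b$, and
$$z\ge\beta(1+9b)(x+d)>\tfrac3{40}(1+9b)>b(1-b).$$
The last step holds because $40b^2-13b+3$ has negative discriminant. This contradicts (13).

So $a\le3/4$. In (15), use $c\ge a$, $(r+b)^2\ge4rb$ and (13) to get
$$2\le\frac{d^2+x}a+\frac z{4\beta b}\le\frac{d^2+x}a+\frac5{3b}\big(b(1-b)-(1-a-b)x\big).$$
The right side is affine in $x\in[0,b]$, and we show that it is below $2$ at both ends.

At $x=0$ it is at most $\frac{12}{25}+\frac{17}{12}<2$. At $x=b$ the claim is
$$\tfrac53a^2+(a-b)^2+b-2a<0.$$
This expression is convex in $(a,b)$. The admissible region lies in the polygon with vertices $(\frac3{20},\frac3{20})$, $(\frac12,\frac12)$, $(\frac34,\frac14)$ and $(\frac34,\frac3{20})$. Its values there are $-\frac9{80}$, $-\frac1{12}$, $-\frac1{16}$ and $-\frac{21}{400}$. This contradiction proves (a). ∎

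### A.8 Proof of Theorem 5.5

Fix $h\in\mathcal F$ within $N^{-1/2}$ of the infimum. At any sample of finite loss, all derivatives $\partial_i\log g_s$ are nonnegative. Also $A:=\sum_if_i\partial_i\log g_s=g_s^\varphi/g_s\le1$. Inequality (2) remains valid at $t=0$, and $L_s\le2$. Hence
$$\nabla\log g_s\cdot(h-f)\ge h_yD_s-(1-h_y)A\ge L_s-3(1-h_y).$$
Writing $\widehat{\mathbb E}$ for the sample mean, $\epsilon$-stationarity gives
$$\widehat{\mathbb E}L(\hat f)\le\epsilon+3\widehat{\mathbb E}[1-h_Y(X)].$$

The function $L$ is a product of a bounded Lipschitz function of $f_y$ and one of $\sigma_s$. Composition with an $l$-Lipschitz scalar function multiplies Rademacher complexity by at most $l$. Using $4ab=(a+b)^2-(a-b)^2$, the class $\{L(f):f\in\mathcal F\}$ therefore has complexity $O(\mathfrak R_N)$.

For a uniformly bounded class, expectations exceed sample means by at most twice its complexity plus $O(\sqrt{\log(2/\delta)/N})$, with probability $1-\delta/2$. Both facts are in Shalev-Shwartz & Ben-David (2014, Chapter 26). Adding Hoeffding's inequality for $h$, with probability at least $1-\delta$,
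$$\mathbb EL(\hat f)\le\epsilon+3\mathbb E[1-h_Y(X)]+O\Big(\mathfrak R_N+\sqrt{\log(2/\delta)/N}\Big).$$

By (3), the conditional mean of $L$ is nonnegative at every input. At a misclassified input we have $t\ge1/2$, so this mean is at least $\frac23(1-2\gamma)$. The classification error is therefore at most $3\mathbb EL(\hat f)/(2(1-2\gamma))$. ∎
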